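\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\X}{\mathbf X}
\newcommand{\T}{\mathbf T}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{The Information Bound for $r$-Largest Generalized Extreme-Value Models with Overlapping Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $r$-largest generalized extreme-value ($r$GEV) model specifies the law of the $r$ largest values in one block. When a whole stationary series is available, blocks may overlap, and the inverse Fisher information $I_r^{-1}$ ceases to be a lower bound. We find the matrix $J_r$ that replaces $I_r$, in closed form, for every fixed $r$ and every shape $k=-\gamma<1/2$. The model consists of polynomially mixing triangular arrays with $n$ blocks of growing length and $r$GEV approximation error $o(n^{-1/2})$; for $r\ge2$ this excludes clustering of the retained values. A one-step estimator that reweights only the last conditional score has asymptotic covariance $J_r^{-1}$. Around every array in the model that has a fixed parameter and is driven by a polynomially $\beta$-mixing Markov chain, $J_r^{-1}$ is the convolution and local asymptotic minimax bound, even for estimators that use all observations. The usual sliding-block pseudo-likelihood misses this bound in every direction, also for block maxima. Under an unknown seasonal cycle with a Poisson limit of bounded intensity, the same covariance $J_r^{-1}$ can be approached arbitrarily closely.
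\end{abstract}

\section{Introduction}

The $r$GEV model of Weissman (1978), Smith (1986) and Tawn (1988) describes the $r$ largest observations of a block, typically a year. Park, Shin and Park (2026), extending B\"ucher and Segers (2017), proved that it is differentiable in quadratic mean exactly for $k<1/2$. They decomposed its Fisher information $I_r$ into conditional contributions and deduced that $I_r^{-1}$ is the asymptotic lower bound when one sees the $r$ largest values of independent blocks.

Usually the analyst has the series itself, and then this bound can be beaten by letting the block slide. Robert, Segers and Ferro (2009) used sliding maxima for the extremal index. B\"ucher and Segers (2018) maximized the likelihood of sliding maxima as if they were independent, which lowers the variance of the Fr\'echet shape estimator by more than $18\%$. Further comparisons of sliding with disjoint blocks are due to Zou, Volgushev and B\"ucher (2021), B\"ucher and Zanger (2023) and B\"ucher and Staud (2024), and B\"ucher and Haufs (2025) treat the two largest values.

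These works compare particular estimators. They leave open how well the parameters can be estimated from the whole series under the assumption that the block method actually makes, namely that the top of \emph{one block} follows the model. The choice of assumption matters. If the extreme-value approximation is also trusted for arbitrarily shorter blocks, or for arbitrarily large $r$, the variance for the shape can be made as small as desired.

We answer this question under the conditions of Section~\ref{sec:model}. The new elements are:
\begin{enumerate}[label=(\roman*),nosep]
\item an explicit efficient score for overlapping blocks, and its information $J_r$ (Theorem~\ref{thm:identity});
\item the strict inefficiency of the sliding pseudo-likelihood (Proposition~\ref{prop:strict});
\item an estimator with asymptotic covariance $J_r^{-1}$ (Theorem~\ref{thm:est});
\item a matching lower bound for all estimators, around Markov-driven series (Theorem~\ref{thm:lan} and Corollary~\ref{cor:bound});
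\item estimators that approach the same covariance under unknown seasonality (Theorem~\ref{thm:season}).
\end{enumerate}
To our knowledge these results are new already for $r=1$.

The principle that optimally weighted moment conditions are efficient is not ours. It goes back to Hansen (1982) and Chamberlain (1987), and Carrasco and Florens (2000) consider a continuum of conditions. Greenwood and Wefelmeyer (1995) prove the efficiency of empirical averages for Markov chains. The recent preprint arXiv:2612.30007 obtains convolution and minimax bounds for moment restrictions on stationary mixing series. Here the restrictions form a continuum and concern windows of growing length, so we construct the local alternatives directly. The main point is that the resulting infinite-dimensional weighting problem has an exact solution, because it reduces at each level to a resolvent equation for the $M/M/\infty$ queue.

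Section~\ref{sec:model} defines the model and Section~\ref{sec:results} gives the results. Section~\ref{sec:numerics} measures the gain. The proofs are in Section~\ref{sec:proofs}, with two limit lemmas in the appendix.

\section{The $r$GEV model for a stationary series}
\label{sec:model}

Fix $r\ge1$. For $\theta=(\mu,\sigma,k)$ with $\sigma>0$, let
\[
T_\theta(x)=\{1-k(x-\mu)/\sigma\}_+^{1/k}\in[0,\infty],
\qquad x_\theta(t)=\mu+\sigma(1-t^k)/k ,
\]
with continuous limits at $k=0$ throughout. We call $T_\theta(x)$ the \emph{level} of $x$; large observations have small levels. The $r$GEV law $P_{r,\theta}$ is the law of $(x_\theta(T_1),\dots,x_\theta(T_r))$, where $\T=(T_1,\dots,T_r)$ are the first arrivals of a unit-rate Poisson process $(N_t)$.

The gradient in $\theta$ of the log-intensity $\log\{-\partial_xT_\theta(x)\}$, at the point of level $t$, is
\[
g_\theta(t)=\Bigl(\frac{(1-k)t^{-k}}{\sigma},\ \frac{(1-k)t^{-k}-1}{k\sigma},\
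-\frac{\log t}{k}-\frac{(1-k)(t^{-k}-1)}{k^2}\Bigr)^T .
\]
Fix $\theta_0$ with $k_0<1/2$, and put $g=g_{\theta_0}$ and $k_0^+=\max(k_0,0)$. The components of $g$ are linearly independent. For every $k_+>k_0^+$ there are $C$ and $M$ such that
\begin{equation}\label{eq:env}
\|g_\theta(t)\|\le C(t^{-k_+}+t^M)\qquad\text{for all $t>0$ and all $\theta$ near $\theta_0$.}
\end{equation}
For a function $q$ on $(0,\infty)$ write
\[
S[q](\mathbf t)=\sum_{j=1}^rq(t_j)-\int_0^{t_r}q(t)\,dt .
\]
By Theorem~3.1 of Park, Shin and Park (2026), $P_{r,\theta}$ is differentiable in quadratic mean for $k<1/2$. In terms of levels, its score is $\dot\ell_\theta=S[g_\theta]$. In particular,
\begin{equation}\label{eq:dqm}
\sup_{|f|\le1}\bigl|\E_{\theta+h}f-\E_\theta f-h^T\E_\theta(f\dot\ell_\theta)\bigr|=o(\|h\|).
\end{equation}
We write $\dot\ell=\dot\ell_{\theta_0}$ and $I_r=\E\dot\ell\dot\ell^T=\int_0^\infty gg^TP(N_t\le r-1)\,dt$.

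An \emph{array} consists, for each $n$, of a stationary series $(X_{n,i})_{i\in\mathbb Z}$ and a block length $m=m_n\ge r$. We observe $X_{n,1},\dots,X_{n,(n+1)m}$. \emph{Window $i$} is the index set $\{i+1,\dots,i+m\}$, and $\X_{n,i}$ is the vector of its $r$ largest values. Let $\alpha_n(\ell)$ be the strong mixing coefficient of the $n$th series at lag $\ell$. We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item For some $\theta_n\to\theta_0$,
\[
d_n:=\sup_{i}\sup_{\mathbf x\in\R^r}\bigl|P(\X_{n,i}\le\mathbf x)-P_{r,\theta_n}(\X\le\mathbf x)\bigr|=o(n^{-1/2}).
\]
\item $\alpha_n(jm)\le C_0j^{-\eta}$ for all $n,j\ge1$, where $\eta>1/(1-2k_0^+)$.
\item $m\to\infty$, and $\alpha_n(\lceil\epsilon m\rceil)\to0$ for every $\epsilon>0$.
\end{enumerate}
The \emph{model} is the set of arrays satisfying (A1)--(A3), and the target is $\theta_n$. Our estimators are location--scale equivariant, so unknown norming constants can be absorbed into $X_{n,i}$.

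Condition (A1) says that the bias is negligible. For independent, suitably normalized GEV observations, $d_n\le\binom r2/m$. For $r=1$, (A1) allows clustering of extremes. For $r\ge2$ it does not, and $X_{n,i}$ may then stand for a declustered series, as in Tawn (1988). Conditions (A2) and (A3) hold for any fixed series with $\alpha(\ell)=O(\ell^{-\eta})$ once $m\to\infty$.

The lower bound is proved around arrays with the following structure.
\begin{enumerate}[label=(A4)]
\item $X_{n,i}$ is a function of the state $Y_{n,i}$ of a stationary Markov chain on a Polish space, whose $\beta$-mixing coefficients $\beta_n$ satisfy (A2) and (A3) in place of $\alpha_n$.
\end{enumerate}
Here $\beta_n(\ell)$ is the total variation distance between the joint law of past and future, at lag $\ell$, and the product of their laws. Independent sequences, finite moving maxima and functions of geometrically ergodic chains satisfy (A4) when $m\to\infty$.

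\section{Main results}
\label{sec:results}

Let $\Pi$ be a unit-rate Poisson process of (time, level) pairs on $\R\times(0,\infty)$. Let $\T^u$ be the vector of the $r$ smallest levels with time in $(u,u+1]$. The asymptotic covariance of sliding-block averages is the form
\[
\Gamma(f,f')=\int_{-1}^1\Cov\{f(\T^0),f'(\T^u)\}\,du ,
\]
read as a matrix for vector-valued functions. Define
\begin{equation}\label{eq:kappa}
\kappa_r(t)=\frac t2\cdot
\frac{\int_0^1\xi^2(1-\xi)^{r-1}e^{t\xi}\,d\xi}{\int_0^1\xi(1-\xi)^{r-1}e^{t\xi}\,d\xi}\in(0,t/2),
\end{equation}
and, with $t_0=0$,
\begin{align*}
\Psi[q](\mathbf t)&=S[q](\mathbf t)+\kappa_r(t_r)q(t_r)-\int_{t_{r-1}}^{t_r}\kappa_r(t)q(t)\,dt,\\
w_r(t)&=P(N_t\le r-1)+\kappa_r(t)P(N_t=r-1).
\end{align*}
Thus $\psi=\Psi[g]$ is the ordinary score, except that $g$ is replaced by $(1+\kappa_r)g$ in the conditional score of the last order statistic. Finally, put
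\begin{equation}\label{eq:J}
J_r=\int_0^\infty g(t)g(t)^Tw_r(t)\,dt
=I_r+\E\bigl\{\kappa_r(T_r)\,g(T_r)g(T_r)^T\bigr\}.
\end{equation}
This matrix is finite, and $J_r-I_r$ is positive definite. For block maxima,
\[
w_1(t)=\frac{t^2}{2\{(t-1)e^t+1\}} .
\]

\begin{theorem}[Score identity for overlapping blocks]
\label{thm:identity}
Suppose that $\int q(t)^2(1+t)^2P(N_t\le r-1)\,dt<\infty$. Then, for every square-integrable $f(\T)$,
\begin{equation}\label{eq:identity}
\Gamma(f,\Psi[q])=\E\{f(\T)\,S[q](\T)\}.
\end{equation}
In particular, $\Gamma(\psi,\psi)=\E\psi\dot\ell^T=J_r$ for $k_0<1/2$.
\end{theorem}

\begin{proposition}[Inefficiency of the sliding pseudo-likelihood]
\label{prop:strict}
Let $k_0<1/2$, and let $\varphi(\T)\in\R^3$ be centered and square integrable, with $\E\varphi\dot\ell^T$ the identity matrix. Then $c^T\Gamma(\varphi,\varphi)c\ge c^TJ_r^{-1}c$ for all $c\in\R^3$, with equality only if $c^T\varphi=c^TJ_r^{-1}\psi$ almost surely. For the covariance $V_r=I_r^{-1}\Gamma(\dot\ell,\dot\ell)I_r^{-1}$ of the sliding pseudo-likelihood equations, $V_r-J_r^{-1}$ is positive definite.
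\end{proposition}

We now define the estimator. Let the pilot $\tilde\theta_n$ be the parameter for which $x_\theta(t)$ equals the empirical $e^{-t}$-quantile of the sliding maxima at $t=1/2,1,2$. To keep away from the moving endpoints, fix a smooth $\chi:\R\to[0,1]$ that vanishes outside $[-1,1]$ and equals one on $[-1/2,1/2]$. For $B\ge2$ put
\[
\chi_B(t)=\chi(\log t/\log B),\qquad
J_{r,B}(\theta)=\int\chi_B\,g_\theta g_\theta^Tw_r\,dt .
\]
Choose $B_n$ with
\begin{equation}\label{eq:B}
B_n\to\infty,\qquad B_n^c\,(n^{-1}+\sqrt n\,d_n)\to0\quad\text{for every }c>0 .
\end{equation}
Such a sequence exists under (A1). The choice $B_n=\log n$ works whenever $d_n=O(n^{-1/2-\epsilon})$ for some $\epsilon>0$. The estimator is
\begin{equation}\label{eq:est}
\hat\theta_n=\tilde\theta_n+J_{r,B_n}(\tilde\theta_n)^{-1}\,
\frac1{nm}\sum_{i=0}^{nm-1}\Psi[\chi_{B_n}g_{\tilde\theta_n}]\{T_{\tilde\theta_n}(\X_{n,i})\},
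\end{equation}
with an arbitrary value when this expression is undefined. Write $\T_{n,i}=T_{\theta_n}(\X_{n,i})$ and
\[
\G_nf=\frac1{m\sqrt n}\sum_{i=0}^{nm-1}\{f(\T_{n,i})-\E f(\T_{n,i})\},
\qquad \Delta_n=\G_n\Psi[\chi_{B_n}g_{\theta_n}].
\]

\begin{theorem}[Attainment]
\label{thm:est}
Let $k_0<1/2$. Under \textup{(A1)}, \textup{(A2)} and \eqref{eq:B},
\[
\sqrt n(\hat\theta_n-\theta_n)=J_r^{-1}\Delta_n+o_p(1)=O_p(1).
\]
If \textup{(A3)} also holds, then $\Delta_n\rightsquigarrow N(0,J_r)$ and $\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow N(0,J_r^{-1})$.
\end{theorem}

\begin{theorem}[Least favorable series]
\label{thm:lan}
Let $k_0<1/2$. Let an array satisfy \textup{(A1)} with $\theta_n\equiv\theta_0$, and \textup{(A4)}, and let $B_n$ satisfy \eqref{eq:B} for this array. For every $h\in\R^3$ there are stationary laws for $(Y_{n,i})_{i\in\mathbb Z}$, equal to the given ones when $h=0$, with the following properties.
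\begin{enumerate}[label=\textup{(\roman*)}]
\item The resulting array $(X_{n,i})$ satisfies \textup{(A1)--(A3)} with $\theta_n=\theta_0+h/\sqrt n$. The constants in \textup{(A2)} do not depend on $h$.
\item The laws $P_{n,h}$ of $(Y_{n,1},\dots,Y_{n,(n+1)m})$ satisfy, under $P_{n,0}$,
\[
\log\frac{dP_{n,h}}{dP_{n,0}}=h^T\Delta_n-\tfrac12h^TJ_rh+o_p(1).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Information bound]
\label{cor:bound}
In the setting of Theorem~\ref{thm:lan}, let $\Phi$ be differentiable at $\theta_0$ with derivative $\dot\Phi$, and let $Z\sim N(0,\dot\Phi J_r^{-1}\dot\Phi^T)$. Let $\hat\Phi_n$ be any function of $Y_{n,1},\dots,Y_{n,(n+1)m}$, and put $R_{n,h}=\sqrt n\{\hat\Phi_n-\Phi(\theta_0+h/\sqrt n)\}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\hat\Phi_n$ is regular, that is, if $R_{n,h}$ has a limit law under $P_{n,h}$ that does not depend on $h$, then this is the law of $Z$ plus an independent variable.
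\item For every bowl-shaped loss $W$, with $H$ ranging over finite subsets of $\R^3$,
\[
\sup_H\liminf_{n\to\infty}\max_{h\in H}\E_{n,h}W(R_{n,h})\ge\E W(Z).
\]
\item For $\hat\Phi_n=\Phi(\hat\theta_n)$, we have $R_{n,h}\rightsquigarrow Z$ under $P_{n,h}$ for every $h$.
\end{enumerate}
\end{corollary}

The corollary covers return levels, and it covers estimators based on thresholds, shorter blocks or further order statistics. Whenever one of these has a smaller asymptotic variance than $\Phi(\hat\theta_n)$, it fails to be regular in the model.

Annual blocks are commonly chosen because the data are seasonal. In the last result, stationarity and (A3) are replaced by the following condition, and $\alpha_n$ includes a supremum over the time origin.
\begin{enumerate}[label=(S)]
\item The law of the $n$th series is invariant under the shift by $m$, and $m\to\infty$. There is a bounded measurable $\pi(s,t)\ge0$, of period one in $s$ and with $\int_0^1\pi(s,t)\,ds=1$, with this property: jointly over any finitely many intervals $(u,u']$, the $r$ smallest levels $T_{\theta_n}(X_{n,i})$, $um<i\le u'm$, converge in law to those of a Poisson process with intensity $\pi$.
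\end{enumerate}
The seasonal pattern $\pi$ is unknown and may change with the level.

Divide the period into $L\ge2$ equal seasons $\nu=1,\dots,L$. Take a smooth $\zeta\ge0$ that vanishes outside $[-1,1]$ and satisfies $\sum_{l\in\mathbb Z}\zeta(y-l)=1$, and put $\zeta_l(t)=\zeta(L\log t-l)$. Let $\hat p_{\nu l}$ be the proportion of periods in which season $\nu$ has no value above $x_{\tilde\theta_n}(e^{l/L})$. For $1/L\le t\le L$ set
\[
\hat b_\nu(t)=-L\sum_l e^{-l/L}(\log\hat p_{\nu l})\,\zeta_l(t).
\]
Define $\hat\theta_n^L$ by \eqref{eq:est} with $B_n=L$, using $\Psi[\hat b_\nu\chi_Lg_{\tilde\theta_n}]$ for the windows that start in season $\nu$.

\begin{theorem}[Unknown seasonality]
\label{thm:season}
Let $k_0<1/2$, and assume \textup{(A1)}, \textup{(A2)} and \textup{(S)}. For each fixed $L$, $\sqrt n(\hat\theta_n^L-\theta_n)\rightsquigarrow N(0,\Omega_L)$ for a matrix $\Omega_L$. Whatever $\pi$ is, $\Omega_L\to J_r^{-1}$ as $L\to\infty$.
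\end{theorem}

Stationary arrays are the case $\pi\equiv1$. By Corollary~\ref{cor:bound}, no regular estimator can therefore guarantee a smaller covariance for all seasonal patterns.

\section{How much is the rest of the series worth?}
\label{sec:numerics}

The weight $P(N_t\le r-1)$ in $I_r$ has total mass $r$. We may thus regard $\int w_r=r+\E\kappa_r(T_r)$ as an effective number of order statistics. It satisfies
\[
r<\int_0^\infty w_r(t)\,dt<r+\sqrt r .
\]
Indeed, let $\xi$ have density proportional to $\xi(1-\xi)^{r-1}e^{t\xi}$ on $[0,1]$. Integrating the derivative of $\xi^2(1-\xi)^re^{t\xi}$ gives $t\E\xi^2=2+(t-r-2)\E\xi$. Since $2\kappa_r=t\E\xi$ and $(\E\xi)^2\le\E\xi^2$, it follows that $2\kappa_r(t)\le\sqrt{2t}+(t-r)_+$. Hence $2\E\kappa_r(T_r)\le\sqrt{2r}+\sqrt r/2<2\sqrt r$.

The remaining figures in this section are numerical and are not used in the proofs. The trapezoidal rule in $\log t$ gives, for $j=0,\dots,4$,
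\[
\int w_1(t)(\log t)^j\,dt\approx1.3772,\quad-0.3995,\quad2.3008,\quad-5.2190,\quad24.253 .
\]
At $k_0=0$, $\sigma_0=1$ and $r=1$, the efficient standard deviation for the shape falls from $0.690$ under $I_1$ to $0.605$ under $J_1$. For the 100-year return level it falls from $7.20$ to $6.99$. The values under $I_2$, which require a model for the second largest observation, are $0.547$ and $6.80$ (Park, Shin and Park, 2026, Table~1).

Our arguments also apply to the two-parameter Fr\'echet submodel $T(x)=(x/\sigma)^{-\alpha}$, for which $g(t)=((1+\log t)/\alpha,\ \alpha/\sigma)^T$. Table~\ref{tab} shows that the pseudo-likelihood realizes about three quarters of the possible variance reduction for the shape, and nearly all of it for the scale.

\begin{table}[ht]
\centering
\caption{Asymptotic variances in the Fr\'echet model with $r=1$ and $\alpha=\sigma=1$. The first two columns are from B\"ucher and Segers (2018).}
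\label{tab}
\begin{tabular}{lccc}
\toprule
&disjoint blocks&sliding pseudo-likelihood&bound from $J_1$\\
\midrule
shape&0.608&0.495&0.458\\
scale&1.109&0.958&0.957\\
100-year return level&16.34&14.40&13.63\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}
\label{sec:proofs}

Whenever (A2) is assumed, we fix $p>2$ and $k_+>k_0^+$ with $\eta(1-2/p)>1$ and $pk_+<1$.

\subsection{Proof of Theorem~\ref{thm:identity}}

\emph{A resolvent equation.} Fix $t>0$. For a bounded function $v$ on $\{0,1,\dots\}$, let
\[
P_\xi v(i)=\E\,v\bigl(\mathrm{Bin}(i,\xi)+\mathrm{Poi}\{(1-\xi)t\}\bigr),
\]
with independent summands. This is the transition operator, at time $-\log\xi$, of the $M/M/\infty$ queue with generator
\[
\mathcal Av(i)=t\{v(i+1)-v(i)\}+i\{v(i-1)-v(i)\}.
\]
The forward equation reads $\xi\,\partial_\xi P_\xi v=-P_\xi\mathcal Av$. Therefore $\partial_\xi(\xi^2P_\xi v)=2\xi P_\xi(v-\frac12\mathcal Av)$, and
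\begin{equation}\label{eq:resolvent}
2\int_0^1\xi P_\xi\bigl(v-\tfrac12\mathcal Av\bigr)\,d\xi=v .
\end{equation}
Put $\omega_i=\int_0^1\xi(1-\xi)^ie^{t\xi}\,d\xi$. Integrals of this kind are familiar from the hitting times of the queue (Guillemin and Simonian, 1995). For $i\ge1$, integration by parts gives
\[
\mathcal A\omega(i)=-\int_0^1\xi^2\,\partial_\xi\{(1-\xi)^ie^{t\xi}\}\,d\xi=2\omega_i .
\]
Take $v(i)=1$ for $i\le r-1$ and $v(i)=\omega_i/\omega_{r-1}$ for $i\ge r-1$. Then $a_t=v-\frac12\mathcal Av$ is given by
\[
a_t(i)=\begin{cases}
1,&i\le r-2,\\
1+\frac t2(1-\omega_r/\omega_{r-1})=1+\kappa_r(t),&i=r-1,\\
0,&i\ge r.
\end{cases}
\]
Thus $\E a_t(N_t)=w_r(t)$, and \eqref{eq:resolvent} yields
\begin{equation}\label{eq:key}
2\int_0^1\xi P_\xi a_t(i)\,d\xi=1,\qquad i\le r-1 .
\end{equation}

\emph{Reduction to one level.} Let $N^u_t$ count the points of $\Pi$ in $(u,u+1]\times(0,t]$, and let $M^u_t=N^u_t-t$. In the filtration that reveals $\Pi$ by increasing level, $M^0$ and $M^u$ are martingales. For $|u|\le1$ their predictable covariation is $\xi t$, where $\xi=1-|u|$. By definition,
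\[
S[q](\T^u)=\int q(t)\mathbf 1\{N^u_{t-}\le r-1\}\,dM^u_t,\qquad
\Psi[q](\T^u)=\int q(t)a_t(N^u_{t-})\,dM^u_t .
\]
Every centered square-integrable functional of a Poisson process is a stochastic integral of a predictable process against the compensated process (Br\'emaud, 1981, Chapter~III). So $f(\T^0)-\E f=\int H_t\,dM^0_t$, where $H$ is predictable for the filtration of $N^0$ and $\E\int H_t^2\,dt<\infty$. By stopping at $T_r^0$, we may take $H_t=0$ when $N^0_{t-}\ge r$.

Given the levels below $t$ in the window $(0,1]$, the times of these points are independent and uniform. Each lies in the window $(u,u+1]$ with probability $\xi$. The rest of that window contributes an independent $\mathrm{Poi}\{(1-\xi)t\}$ count. Hence
\[
\Cov\{f(\T^0),\Psi[q](\T^u)\}
=\xi\int q(t)\,\E\{H_t\,P_\xi a_t(N^0_{t-})\}\,dt .
\]
We integrate over $u$; Fubini's theorem applies by the Cauchy--Schwarz inequality. By \eqref{eq:key} the result is $\int q(t)\E H_t\,dt=\E\{fS[q]\}$. This proves \eqref{eq:identity}. The isometry for stochastic integrals then gives, for admissible $q$ and $q'$,
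\begin{equation}\label{eq:gram}
\Gamma(\Psi[q],\Psi[q'])=\E\,\Psi[q]S[q']=\int qq'w_r\,dt ,
\end{equation}
which contains the last assertion.\qed

\subsection{Proof of Proposition~\ref{prop:strict}}

Put $\delta=\varphi-J_r^{-1}\psi$. Theorem~\ref{thm:identity} gives $\Gamma(\delta,\psi)=0$, so $\Gamma(\varphi,\varphi)=J_r^{-1}+\Gamma(\delta,\delta)$.

Given the points in the overlap of their windows, $\T^0$ and $\T^u$ are independent and identically distributed. So for scalar $f$, $\Cov\{f(\T^0),f(\T^u)\}$ is the variance of a conditional expectation. It is nonnegative, and it tends to $\Var f$ as $u\to0$ by martingale convergence. Thus $\Gamma(f,f)>0$ unless $f$ is constant, which proves the first claim.

Now take $\varphi=I_r^{-1}\dot\ell$ and suppose that $c^T\delta=0$ with $c\ne0$. Put $c_1=I_r^{-1}c$ and $c_2=J_r^{-1}c$. By the isometry and continuity,
\[
c_1^Tg(t)=a_t(i)\,c_2^Tg(t)\qquad\text{for all $t>0$ and $i\le r-1$.}
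\]
If $r\ge2$, comparing $i=0$ with $i=r-1$ gives $c_2^Tg\equiv0$, which is impossible. If $r=1$, the equation reads $2(t-1+e^{-t})c_1^Tg=t^2c_2^Tg$. Then $e^{-t}c_1^Tg$ is a finite linear combination of functions $t^b(\log t)^j$ that decays exponentially as $t\to\infty$. It must vanish, so $c_1=0$, again a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:est}}

\emph{The pilot.} By (A1) and Lemma~\ref{lem:clt}(i), the empirical distribution function of the sliding maxima differs from $\exp\{-T_{\theta_n}(x)\}$ by at most $C/\sqrt n$ in $L^2$, uniformly in $x$. Chebyshev's inequality and monotonicity make the three quantiles root-$n$ consistent. The parameter is a smooth function of them, because $\{x_\theta(1)-x_\theta(2)\}/\{x_\theta(1/2)-x_\theta(1)\}=2^k$. Hence $\tilde\theta_n-\theta_n=O_p(n^{-1/2})$.

\emph{The expansion.} The function $\Psi[q]$ is additive, say $\Psi[q](\mathbf t)=\sum_j\Psi_j[q](t_j)$. Consider
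\[
(\theta,x)\longmapsto\Psi_j[\chi_Bg_\theta]\{T_\theta(x)\}
\]
for $\theta$ in a small ball around $\theta_0$. It does not depend on $x$ on either of the open sets $\{T_\theta(x)<1/B\}$ and $\{T_\theta(x)>B\}$. Elsewhere, with $y=(x-\mu)/\sigma$, we have $\log T_\theta(x)=-\int_0^y(1-kv)^{-1}dv$, and $|y|$ and $(1-ky)^{\pm1}$ are at most $B^c$. Here and below, $c$ is a constant that may change. The function is therefore smooth. It and its first two $\theta$-derivatives have supremum and total variation in $x$ at most $B^c$.

By integration by parts, replacing the law of $\X_{n,i}$ by $P_{r,\theta_n}$ changes the mean of a function of one coordinate by at most $d_n$ times its total variation. We call this the transfer bound.

Let $\psi_{\theta,B}=\Psi[\chi_Bg_\theta]\circ T_\theta$. Then $\E_\theta\psi_{\theta,B}=0$ for all $\theta$. Differentiating this identity, with \eqref{eq:dqm} and \eqref{eq:gram}, gives
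\[
\E_\theta\,\partial_\theta\psi_{\theta,B}=-\E_\theta\psi_{\theta,B}\dot\ell_\theta^T=-J_{r,B}(\theta).
\]
Let $\bar\psi_n(\theta)$ be the sliding average of $\psi_{\theta,B_n}$. The transfer bound and Lemma~\ref{lem:clt}(i) give
\[
\sqrt n\,\bar\psi_n(\theta_n)=\Delta_n+O(B_n^c\sqrt n\,d_n),\qquad
\partial_\theta\bar\psi_n(\theta_n)=-J_{r,B_n}(\theta_n)+O_p(B_n^c/\sqrt n).
\]
By \eqref{eq:env} and dominated convergence, $J_{r,B}(\theta)\to J_r$ as $B\to\infty$ and $\theta\to\theta_0$. Taylor's formula, whose remainder is $O_p(B_n^c/n)$, and \eqref{eq:B} now yield
\begin{equation}\label{eq:taylor}
\sqrt n\,\bar\psi_n(\tilde\theta_n)=\Delta_n-J_r\sqrt n(\tilde\theta_n-\theta_n)+o_p(1).
\end{equation}

\emph{The central sequence.} Put $f^B=\Psi[\chi_Bg]$, which is bounded and continuous. By \eqref{eq:env}, all $\Psi_j[\chi_Bg_\theta]$ have a common envelope $C(t^{-k_+}+t^{M+2})$. It lies in $L^p$ for the law of $T_j$, since $pk_+<1$. We apply the transfer bound to the $p$th power of each summand and then use dominated convergence. This gives
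\[
\limsup_n\bigl\|(\Psi[\chi_{B_n}g_{\theta_n}]-f^B)(\T_{n,0})\bigr\|_p
\le\sum_j\bigl\|\Psi_j[(1-\chi_B)g](T_j)\bigr\|_p ,
\]
and the right side tends to zero as $B\to\infty$. By Lemma~\ref{lem:clt}(i),
\begin{equation}\label{eq:approx}
\lim_{B\to\infty}\limsup_n\|\Delta_n-\G_nf^B\|_2=0 .
\end{equation}
In particular $\Delta_n=O_p(1)$, and \eqref{eq:taylor} proves the first assertion. Under (A3), Lemma~\ref{lem:clt}(ii) and \eqref{eq:gram} give $\G_nf^B\rightsquigarrow N(0,\int\chi_B^2gg^Tw_r)$. Together with \eqref{eq:approx}, this gives $\Delta_n\rightsquigarrow N(0,J_r)$.\qed

\subsection{Proofs of Theorem~\ref{thm:lan} and Corollary~\ref{cor:bound}}

We tilt the chain by the sliding sum of $h^T\psi$. By Theorem~\ref{thm:identity}, the effect on a single window is then a tilt by $h^T\dot\ell$, which keeps the window in the $r$GEV family to first order.

Fix $h$ and an integer $K\ge4$, and put $f=h^Tf^K$. We first let $n\to\infty$ with $K$ fixed. Constants $C_K$ may depend on $K$ and $h$. We drop $n$ from the notation $Y_{n,i}$.

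\emph{Step 1: construction.} Independently of the chain and of each other, declare the integers to be \emph{seeds} with probability $1/(K^2m)$. Call $z$ a \emph{marker} if, for some $j\in\{0,\dots,K^2-1\}$, the integer $z-jKm$ is a seed and $(z-jKm,z+Km)$ contains no seed. The markers form a stationary set, and they are at least $Km$ apart. The probability $\rho_n$ that a given integer is a marker satisfies
\[
(K-3)m\rho_n\longrightarrow\tau_K:=\Bigl(1-\frac3K\Bigr)\frac1K\sum_{j=1}^{K^2}e^{-j/K}.
\]
Note that $\tau_K\to1$ as $K\to\infty$. Call the open interval $(z,z+Km)$ the \emph{segment} of $z$, and put
\[
U_z=\frac1m\sum_{i=z+m}^{z+(K-2)m-1}\{f(\T_{n,i})-\E f(\T_{n,i})\},\qquad
\phi_z=U_z-\E(U_z\mid Y_z,Y_{z+Km}).
\]
Both variables are bounded by $C_K$. The windows in $U_z$ are at distance at least $m$ from both ends of the segment. So the law of $(Y_z,U_z,Y_{z+Km})$ is within $2\beta_n(m)$ of the product of its three marginals, and
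\begin{equation}\label{eq:ends}
\|\phi_z-U_z\|_p\longrightarrow0 .
\end{equation}

Given the markers and the states outside their segments, the paths within these segments are independent Markov bridges. We multiply the law of the bridge at each marker $z$ by $1+\phi_z/\sqrt n$. For large $n$ this is a conditional probability density. The result is a stationary law $P'$ for $(Y_i)$.

\emph{Step 2: mixing.} The new process $Y'$ can be built from the old one with independent auxiliary variables. Keep each bridge with probability $\min(1,1+\phi_z/\sqrt n)$. Otherwise redraw it from the bridge law weighted by the positive part of $\phi_z$. Then $Y_i'$ is a function of the states, seeds and auxiliary variables within distance $Rm$ of $i$, where $R=2K^3$. Hence the mixing coefficients of $Y'$ satisfy
\[
\alpha_n'(\ell)\le\beta_n(\ell-2Rm),\qquad\ell>2Rm .
\]
For arbitrary $\ell$, replace $Y'_i$ by $Y_i$ on $[-Rm,0]$ and on $[\ell,\ell+Rm]$. This changes the process with probability at most $C_K/\sqrt n$. Afterwards the past depends only on inputs with index at most $0$, and the future only on inputs with index at least $\ell$. Thus
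\[
\alpha_n'(\ell)\le\beta_n(\ell)+C_K/\sqrt n .
\]
Use the first bound for $j\ge4R$ and the second for $j<4R$. For all large $n$ we obtain $\alpha_n'(jm)\le(2^\eta C_0+1)j^{-\eta}$ for every $j$.

\emph{Step 3: the law of one window.} Let $A=\{\X_{n,0}\le\mathbf x\}$. A window meets the segments of at most two markers. By \eqref{eq:ends}, uniformly in $\mathbf x$,
\[
\sqrt n\{P'(A)-P(A)\}=\rho_n\sum_z\E(\mathbf 1_AU_z)+o(1),
\]
where the sum runs over the at most $(K+1)m$ integers whose segment meets window $0$.

Expand $U_z$. The term $m^{-1}\Cov\{\mathbf 1_A,f(\T_{n,i})\}$ occurs exactly $(K-3)m$ times if $|i|<m$. It occurs at most that often for other $i$, and never if $|i|>Km$. For $i=\lfloor um\rfloor$, the covariance converges by Lemma~\ref{lem:poisson}, with limit zero if $|u|\ge1$. This convergence is uniform in $\mathbf x$, since $P_{r,\theta_0}$ has continuous marginals. Write $A_{\mathbf x}=\{x_{\theta_0}(\T)\le\mathbf x\}$. Dominated convergence and Theorem~\ref{thm:identity} give, uniformly in $\mathbf x$,
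\[
\sqrt n\{P'(A)-P(A)\}\longrightarrow\tau_K\Gamma(\mathbf 1_{A_{\mathbf x}},f)
=\tau_K\,\E\{\mathbf 1_{A_{\mathbf x}}h^TS[\chi_Kg]\}.
\]
Let $d_n'$ be the distance in (A1) for $P'$ and the parameter $\theta_0+h/\sqrt n$. Comparing with \eqref{eq:dqm}, and using (A1) for the original array, we obtain
\begin{equation}\label{eq:marg}
\limsup_n\sqrt n\,d_n'\le\E\bigl|h^TS[(\tau_K\chi_K-1)g]\bigr| .
\end{equation}
The right side tends to zero as $K\to\infty$.

\emph{Step 4: the likelihood.} Let $\Lambda_n=\prod(1+\phi_z/\sqrt n)$, over the markers whose segments meet the observation period. Then $\E\Lambda_n=1$, and the likelihood ratio of $Y_1,\dots,Y_{(n+1)m}$ is the conditional expectation of $\Lambda_n$ given these states. Since $\phi_z$ is bounded,
\[
\log\Lambda_n=\frac1{\sqrt n}\sum\phi_z-\frac1{2n}\sum\phi_z^2+o(1).
\]
We treat the two sums in turn. By the envelope in the proof of Theorem~\ref{thm:est}, $\limsup_n\|f(\T_{n,0})\|_p$ is bounded uniformly in $K$.

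Conditionally on the markers, the covariance inequality \eqref{eq:dav} and \eqref{eq:ends} show that $n^{-1/2}\sum(\phi_z-U_z)\to0$ in $L^2$. Up to an edge term of size $C_K/\sqrt n$, the difference $\G_nf-n^{-1/2}\sum U_z$ is the part of $\G_nf$ coming from windows that occur in no $U_z$ with $z$ a marker. The expected fraction of such windows tends to $1-\tau_K$. Lemma~\ref{lem:clt}(i), again applied conditionally, gives
\[
\limsup_n\E\Bigl(\G_nf-\frac1{\sqrt n}\sum\phi_z\Bigr)^2\le C(1-\tau_K),
\]
with $C$ independent of $K$.

The marker set has dependence range at most $2Rm$, so the number of markers, divided by $n$, converges in probability to $\tau_K/(K-3)$. Given the markers, the variance of $n^{-1}\sum\phi_z^2$ is $O(1/n)$ by \eqref{eq:dav}. By \eqref{eq:ends} and Lemma~\ref{lem:poisson},
\[
\E\phi_z^2\longrightarrow\int_{-1}^1(K-3-|u|)\Cov\{f(\T^0),f(\T^u)\}\,du .
\]
Hence $n^{-1}\sum\phi_z^2$ converges in probability to $\tau_K\Gamma(f,f)+O(1/K)$. By \eqref{eq:gram}, this tends to $h^TJ_rh$ as $K\to\infty$. With \eqref{eq:approx}, we conclude that for every $\epsilon>0$,
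\begin{equation}\label{eq:loglik}
\lim_{K\to\infty}\limsup_nP\bigl(|\log\Lambda_n-h^T\Delta_n+\tfrac12h^TJ_rh|>\epsilon\bigr)=0 .
\end{equation}

\emph{Step 5: conclusion.} Let $K=K_n\to\infty$ so slowly that the construction and the bounds of Step~2 apply, $C_{K_n}/\sqrt n\to0$, and the errors in \eqref{eq:marg} and \eqref{eq:loglik} tend to zero. For the finitely many remaining $n$, keep the original law. This proves (i).

Put $\Lambda_n^*=\exp(h^T\Delta_n-\frac12h^TJ_rh)$, which is a function of the observations. Then $\Lambda_n-\Lambda_n^*\to0$ in probability. The common limit law has mean one and $\E\Lambda_n=1$, so $(\Lambda_n)$ is uniformly integrable. Also $\E|\Lambda_n\wedge b-\Lambda_n^*\wedge b|\to0$ for every constant $b$. Taking conditional expectations and letting $b\to\infty$ shows that $dP_{n,h}/dP_{n,0}-\Lambda_n^*\to0$ in probability. As $\log\Lambda_n^*$ is tight, (ii) follows.\qed

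\medskip
The experiments $(P_{n,h}:h\in\R^3)$ are thus locally asymptotically normal with nonsingular information $J_r$. Parts (i) and (ii) of Corollary~\ref{cor:bound} are the convolution and minimax theorems for such experiments (van der Vaart and Wellner, 1996, Theorems~3.11.2 and~3.11.5). By Le Cam's third lemma, $\Delta_n\rightsquigarrow N(J_rh,J_r)$ under $P_{n,h}$. Part (iii) follows from this, contiguity, Theorem~\ref{thm:est} and the delta method.\qed

\subsection{Proof of Theorem~\ref{thm:season}}

The weights make the window slide uniformly in a clock that runs with the seasonal rate of exceedances. Each level has its own clock. Put
\[
b(u,t)=\frac1t\int_0^t\pi(u,v)\,dv,\qquad
b_{\nu l}=L\int_{(\nu-1)/L}^{\nu/L}b(u,e^{l/L})\,du .
\]
For $u$ in season $\nu$, let $b^L(u,t)=\sum_lb_{\nu l}\zeta_l(t)$. Both $b(\cdot,t)$ and $b^L(\cdot,t)$ integrate to one over a period and are bounded by $\sup\pi$. The function $b$ is continuous in $t$, uniformly in $u$. Hence $b^L(\cdot,t)\to b(\cdot,t)$ in $L^1[0,1]$ for each $t$.

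Fix $L$. The pilot is root-$n$ consistent as before. By (S), the law of large numbers under (A2), and monotonicity in the threshold,
\[
-Le^{-l/L}\log\hat p_{\nu l}\longrightarrow b_{\nu l}\quad\text{in probability.}
\]
The estimating function is linear in finitely many of these coefficients. The argument for \eqref{eq:taylor} applies to the average multiplying each one, with the fixed cutoff $\zeta_l\chi_L$ and the windows of season $\nu$. Each such average is $O_p(n^{-1/2})$, so the coefficients may be replaced by their limits. Since $\int_0^1b^L(u,t)\,du=1$, the total derivative matrix converges to $-J_{r,L}(\theta_0)$.

The sums over successive periods form a bounded stationary sequence. The proof of Lemma~\ref{lem:clt}(ii) applies to it, with (S) in place of Lemma~\ref{lem:poisson}. We obtain asymptotic normality with $\Omega_L=J_{r,L}(\theta_0)^{-1}\Sigma_LJ_{r,L}(\theta_0)^{-1}$, where
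\[
\Sigma_L=\lim_{K\to\infty}\frac1K\Var\int_0^K\Psi[b^L(u,\cdot)\chi_Lg](\T^u)\,du .
\]
Here $\T^u$ and $N^u$ refer to the Poisson process with intensity $\pi$. Each $N^u$ still has unit rate. Write $\Psi$ as a stochastic integral, interchange the integrations, and apply the isometry. This gives
\[
\Sigma_L=\int_0^\infty\!\!\int_0^1\chi_L^2\,gg^T\,\E\{Q_L(s,t)^2\}\,\pi(s,t)\,ds\,dt,
\qquad
Q_L(s,t)=\int_{s-1}^sb^L(u,t)\,a_t(N^u_{t-})\,du .
\]
We have $\E Q_L^2\le(\sup\pi)^2\E a_t(N_t)^2$. By dominated convergence, $\Sigma_L$ tends to the same integral with $\chi_L$ replaced by one and $b^L$ by $b$. Call the resulting inner variable $Q$.

For fixed $t$, apply the time change $u\mapsto\int_0^ub(v,t)\,dv$. It maps unit windows to unit windows. It also maps the points below level $t$ to a homogeneous Poisson process of rate $t$. Therefore, by \eqref{eq:key},
\[
\E Q(s,t)^2=2\int_0^1\xi\,\E\{a_t(N_t)P_\xi a_t(N_t)\}\,d\xi=\E a_t(N_t)=w_r(t)
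\]
for every $s$. Since $\int_0^1\pi(s,t)\,ds=1$, we get $\Sigma_L\to J_r$, and so $\Omega_L\to J_r^{-1}$.\qed

\section{Discussion}

The least favorable series of Theorem~\ref{thm:lan} carry a faint dependence at lags comparable to the block length. They are contiguous to the original series, so no test separates them from it consistently. An analyst who excludes such dependence by assumption works in a smaller model, where the bound need not hold and threshold methods may do better. The matrix $J_r$ measures what is available without that assumption.

Several questions are not settled here. The lower bound uses the Markov structure (A4), although the estimator does not. For $r\ge2$ we have not treated clustering among the retained values. Theorem~\ref{thm:season} does not claim that $J_r^{-1}$ is optimal at each individual seasonal pattern. Non-negligible bias and finite-sample performance, including the choice of cutoff, also remain to be studied.

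\section{Conclusion}

For fixed $r$ and $k_0<1/2$, under (A1)--(A4), the information per block in a whole stationary series is the $r$GEV Fisher information plus the single explicit term in \eqref{eq:J}. It does not depend on the short-range dynamics. It is attained by sliding the block and reweighting the last conditional score, and sliding alone always falls short of it.

\appendix
\section{Limit theory for sliding blocks}

Let $\mathbb S=\{0\le t_1\le\dots\le t_r\le\infty\}$. For $r=1$, results like the following are in Section~5 of B\"ucher and Segers (2018).

\begin{lemma}
\label{lem:poisson}
Under \textup{(A1)} and \textup{(A3)}, $(\T_{n,0},\T_{n,\lfloor um\rfloor})\rightsquigarrow(\T^0,\T^u)$ in $\mathbb S^2$ for every $u\in\R$.
\end{lemma}

\begin{proof}
Merging two vectors and keeping the $r$ smallest entries is a continuous operation on the compact space $\mathbb S$. Associate with each stretch of indices its $r$ smallest levels, padded with $\infty$ if necessary.

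Fix $t<\infty$ and an integer $q$. Let $p_n$ be the probability that $\lfloor m/(2q)\rfloor$ consecutive levels all exceed $t$. A block contains $q$ such stretches, separated by gaps of the same length. Hence $e^{-t}\le p_n^q+o(1)$, that is,
\begin{equation}\label{eq:short}
\liminf_np_n\ge e^{-t/q}.
\end{equation}
Stretches of length $o(m)$ are therefore negligible. By (A3) there is $\ell_n=o(m)$ with $\alpha_n(\ell_n)\to0$. It follows that the vectors of finitely many disjoint stretches are asymptotically independent.

Let $F$ be a subsequential limit law for a stretch of length $\lfloor m/q\rfloor$. The merge of $q$ independent draws from $F$ has the law of $\T$. To identify $F$, fix $0=s_0<s_1<\dots<s_d<\infty$. Work in the ring of real polynomials in $y_1,\dots,y_d$, modulo all monomials of degree at least $r$. Map $\mathbf t\in\mathbb S$ to $\prod_ly_l^{n_l}$, where $n_l$ counts its entries in $(s_{l-1},s_l]$, with zero included in the first interval. This map turns merging into multiplication. Its mean $\hat F$ under $F$ thus satisfies
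\[
\hat F^q=\exp\Bigl\{\sum_l(s_l-s_{l-1})(y_l-1)\Bigr\}.
\]
By induction on the degree, this equation has only one solution with nonnegative constant term. As the $s_l$ vary, the coefficients of $\hat F$ determine the joint survival function of $F$. So $F$ is the law of the first $r$ arrivals of a Poisson process of rate $1/q$.

This proves the lemma for rational $u$, and \eqref{eq:short} extends it to all $u$.
\end{proof}

\begin{lemma}
\label{lem:clt}
\textup{(i)} Under \textup{(A2)}, for every finite $\mathcal I\subset\mathbb Z$ and every measurable $f$,
\[
\Var\Bigl\{\frac1m\sum_{i\in\mathcal I}f(\X_{n,i})\Bigr\}\le C\,\frac{|\mathcal I|}m\,\sup_i\|f(\X_{n,i})\|_p^2 ,
\]
where $C$ depends only on $C_0$, $\eta$ and $p$.

\textup{(ii)} Under \textup{(A1)--(A3)}, $\G_nf\rightsquigarrow N\{0,\Gamma(f,f)\}$ for every continuous $f:\mathbb S\to\R^d$.
\end{lemma}

\begin{proof}
Davydov's (1968) inequality states that, for variables whose $\sigma$-fields have mixing coefficient $\alpha$,
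\begin{equation}\label{eq:dav}
|\Cov(U,U')|\le C\alpha^{1-2/p}\|U\|_p\|U'\|_p .
\end{equation}
Windows whose starting points are at least $(j+1)m$ apart have $\alpha\le C_0j^{-\eta}$. Summing over $j$ gives (i), because $\eta(1-2/p)>1$.

For (ii), it suffices to treat scalar $f$. Write $\G_nf=n^{-1/2}\sum_{j=1}^nZ_{n,j}$, where $Z_{n,j}$ is the centered average over the $j$th group of $m$ windows. These variables are bounded and stationary. Their mixing coefficients and covariances are $O(j^{-\eta})$, uniformly in $n$. By Lemma~\ref{lem:poisson} and dominated convergence, the variance of a sum of $b_n\to\infty$ consecutive terms is $b_n\{\Gamma(f,f)+o(1)\}$.

Choose $\epsilon>0$ with $1/2+\epsilon<\eta(1/2-2\epsilon)$. Split the sum into alternating groups of lengths $\lfloor n^{1/2-\epsilon}\rfloor$ and $\lfloor n^{1/2-2\epsilon}\rfloor$. The short groups and the remainder are negligible by (i). The characteristic function of the sum of the long groups differs from the product of their characteristic functions by $O(n^{1/2+\epsilon-\eta(1/2-2\epsilon)})=o(1)$. Each long group has a sum of size $o(\sqrt n)$, so Lindeberg's theorem completes the proof.
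\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Br\'emaud, P. (1981). \emph{Point Processes and Queues}. Springer.
\item B\"ucher, A. and Haufs, E. (2025). Extreme value analysis based on blockwise top-two order statistics. arXiv:2502.15036.
\item B\"ucher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. \emph{Extremes} 20, 839--872.
\item B\"ucher, A. and Segers, J. (2018). Inference for heavy tailed stationary time series based on sliding blocks. \emph{Electron. J. Stat.} 12, 1098--1125.
\item B\"ucher, A. and Staud, T. (2024). On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661.
\item B\"ucher, A. and Zanger, L. (2023). On the disjoint and sliding block maxima method for piecewise stationary time series. \emph{Ann. Statist.} 51, 573--598.
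\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 691--696.
\item Greenwood, P. E. and Wefelmeyer, W. (1995). Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.} 23, 132--143.
\item Guillemin, F. and Simonian, A. (1995). Transient characteristics of an $M/M/\infty$ system. \emph{Adv. Appl. Probab.} 27, 862--888.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
\item Park, J., Shin, Y. and Park, J.-S. (2026). Fisher information and differentiability for $r$-largest generalized extreme-value models. arXiv preprint, October 2026.
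\item Robert, C. Y., Segers, J. and Ferro, C. A. T. (2009). A sliding blocks estimator for the extremal index. \emph{Electron. J. Stat.} 3, 993--1020.
\item \emph{Semiparametric efficiency bounds for moment restriction models with time series observations} (2026). arXiv:2612.30007.
\item Smith, R. L. (1986). Extreme value theory based on the $r$ largest annual events. \emph{J. Hydrol.} 86, 27--43.
\item Tawn, J. A. (1988). An extreme-value theory model for dependent observations. \emph{J. Hydrol.} 101, 227--250.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.
\item Zou, N., Volgushev, S. and B\"ucher, A. (2021). Multiple block sizes and overlapping blocks for multivariate time series extremes. \emph{Ann. Statist.} 49, 295--320.
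\end{list}

\end{document}
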